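\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{\bar h}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{Sampling Without Coherence: Rate--Distortion Guarantees for Compressive Hadamard and Fourier Imaging\\ of Stationary Mixing Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an image from a non-adaptive subset of its Hadamard or Fourier coefficients. Guarantees for these systems are usually tied to one prior, such as Haar sparsity, through a coherence computation. We show that neither sparsity nor incoherence is needed when the image is a window of a stationary random field that has finite variance and is mixing of all orders. Suppose that the field can be compressed to mean square error $D$ with $R$ nats per pixel. For every sampling ratio $\delta$, there are sampling patterns, depending on the law of the field, whose minimum mean square error is at most $e^{\beta R/\delta}(D+\sigma^2)$ in the limit of large dyadic image sizes. Here $\sigma^2$ is the variance of the Gaussian measurement noise, $\beta=2$ for real Hadamard samples, and $\beta=1$ for complex Fourier samples. In particular, the noiseless error vanishes at every ratio above the rate--distortion dimension of the field, as was known for Gaussian matrices. No non-adaptive linear sensing system admits such a bound with a smaller $\beta$. The results are asymptotic, the decoder knows the law of the field, and the patterns are not explicit.
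\end{abstract}

\noindent{\em Keywords: Hadamard transform, Fourier transform, variable density sampling, rate--distortion theory, compressive sensing.}

\section{Introduction}

A single pixel camera records inner products of a scene with the rows of a Hadamard matrix, and a magnetic resonance scanner records Fourier coefficients. In both cases the data have the form
\begin{equation}\label{eq:model}
\bs y=\bs P_\Omega(\bs\Phi^*\bs x+\sigma\bs z),
\end{equation}
where $\bs\Phi$ is a fixed unitary matrix and $\bs z$ is white Gaussian noise. The designer only chooses the set $\Omega$ of retained coefficients.

Moshtaghpour, Bioucas-Dias and Jacques \cite{MBJ} ask how small $\Omega$ can be made without degrading the reconstruction. For Hadamard measurements of Haar-sparse signals, they compute the local and multilevel coherences exactly and deduce sampling densities. Their work also shows a limitation of this route. Two constructions of the 2-D Haar basis already lead to different densities, and every new prior calls for a new computation. They leave open other sparsity bases, total variation, and other transforms with a Kronecker factorization.

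Behind these problems lies a single question: how many Hadamard or Fourier samples does a family of images need, if no sparsity model is imposed on it? The natural model-free measure of complexity is the rate $R$ needed to compress the images to distortion $D$. For Gaussian sensing matrices, this rate controls the number of measurements \cite{JM,RJEP}. It is not clear that it should do so for \eqref{eq:model}. The structure of an image can be aligned with the basis $\bs\Phi$, which is the \emph{coherence barrier} of \cite{AHPR}.

We prove that it does, for every stationary mixing field with finite variance. As the image grows, a suitable pattern $\Omega$ of density $\delta$ achieves
\begin{equation}\label{eq:intro}
\text{mean square error}\ \le\ e^{\beta R/\delta}\,(D+\sigma^2)+o(1),
\end{equation}
with $\beta=2$ for Hadamard and $\beta=1$ for Fourier sampling. The pattern depends on the law of the field, but not on the image or on the measured values.

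The proof compares two estimates of the information carried by the samples. The compression code bounds this information from above. On the other hand, samples taken where the reconstruction error is large can be made to carry as much information as Gaussian variables with that error variance. To achieve this, we use the Kronecker structure of $\bs\Phi$ to mix distant parts of the image. A large error therefore cannot persist on many frequencies.

\subsection{Related Works}

\paragraph{Hadamard and Fourier sampling with a prescribed prior:}
Variable and multilevel density sampling were analyzed in \cite{KW,AHPR} and applied to Hadamard--Haar systems in \cite{MBJ}. Later guarantees cover other wavelets \cite{TH}, total variation \cite{ADX}, piecewise smooth functions \cite{ABK} and Besov balls \cite{Siegel}. These results are non-asymptotic and use convex decoders, but each concerns a particular prior. Their logarithmic oversampling factors also grow with the size of the problem. General priors are treated in \cite{AH,RHSA}, where the sample complexity contains a coherence or a Christoffel function that couples the prior to the measurements. A random modulation of the scene removes this coupling \cite{Puy}, but it changes the sensing model \eqref{eq:model}.

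\paragraph{General sources with unstructured matrices:}
Wu and Verd\'u \cite{WV} identified the information dimension as the limit of analog compression for memoryless sources. Jalali and Poor \cite{JP} and Rezagah \emph{et al.}\ \cite{RJEP} proved achievability for processes with memory, using Gaussian matrices. Gutman and \'Spiewak \cite{GS} proved a converse for these matrices under mixing and regularity assumptions. The bound in \cite[Thm.~1]{RJEP} is the closest precedent of \eqref{eq:intro} and contains the same exponential factor. See also \cite{JKDP} for posterior sampling. The achievability proofs need the measurements of \emph{every} fixed vector to concentrate, which fails for \eqref{eq:model}.

\paragraph{Information-theoretic limits of structured sampling:}
Partial Hadamard matrices designed by polarization attain the information dimension of memoryless discrete--continuous sources \cite{HA,LMK,Yuan}. In that setting the prior is a product over pixels and there is no coherence barrier. For Gaussian sources with memory, the relation between sampling and compression is studied in \cite{KEG}. We are not aware of an earlier bound such as \eqref{eq:intro} for Hadamard or Fourier sampling of general non-Gaussian sources with memory.

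\paragraph{Origin of the tools:}
Mixing independent copies of a near-extremizer follows the doubling argument of Geng and Nair \cite{GN}, and it is also the mechanism of polarization. Computing information by successive cancellation against Gaussian interference is standard for multiuser channels \cite{GV}. We use the I-MMSE formula of \cite{GSV}. Our converse adapts the channel capacity argument of Price and Woodruff \cite{PW}.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \eqref{eq:intro} for Hadamard and Fourier sampling of every stationary field that has finite variance and is mixing of all orders, in every dimension (Thm.~\ref{thm:main}).
\item For these fields, two Hadamard samples or one Fourier sample per compressed bit give an asymptotic error of at most $2(D+\sigma^2)$. Without noise, the error vanishes at every sampling ratio above the rate--distortion dimension (Cor.~\ref{cor:main}).
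\item We show that the constant $\beta$ in the exponent is optimal among all non-adaptive linear sensing systems (Thm.~\ref{thm:converse}).
\end{itemize}
These statements concern the average error of the Bayes estimator on large images. They complement the finite-size guarantees for $\ell_1$ minimization in \cite{MBJ} and do not imply them.

\subsection{Paper Organization}
Sec.~\ref{sec:cs} defines the sources and the figures of merit. Sec.~\ref{sec:problem} introduces an idealized sampling model and states the main results. Sec.~\ref{sec:examples} gives examples. The proofs are collected in Sec.~\ref{sec:proofs}, and Sec.~\ref{sec:discussion} lists open problems.

\subsection{Notations}
We treat two cases together. In the \emph{Hadamard case} the scalars are real and $\beta=2$. In the \emph{Fourier case} they are complex, $\beta=1$, and Gaussian noise is circular. \emph{White noise} has independent centered Gaussian entries of variance one. Logarithms are natural, and $H$, $h$ and $I$ denote entropy, differential entropy and mutual information. We set $h(A|B)=h(A)-I(A;B)$ and $\mmse(A|B)=\E\|A-\E[A|B]\|^2$. We write $\chi(t)=e^{2\pi\mathrm{i}t}$ and $\bb T=\bb R/\bb Z$. The set $\Lambda_M$ is the cube $\{0,\dots,M-1\}^d$, or the analogous cube of the lattice under consideration. The orthogonal Hadamard matrix of order $L$ is $\bs H_L$, a Kronecker power of $\bs H_2$. The order of its rows plays no role.

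\section{Compressed Sensing for Stationary Sources}\label{sec:cs}

\paragraph{Sources:}
A \emph{source} is a stationary scalar field $X$ on $\bb Z^d$ with $\E|X(0)|^2<\infty$. It is \emph{mixing} (of all orders) if, for every finite set $\Lambda$ and every $Q$, the windows $X_{t_1+\Lambda},\dots,X_{t_Q+\Lambda}$ converge jointly in law to independent copies of $X_\Lambda$ as $\min_{i\ne j}|t_i-t_j|\to\infty$. No rate of convergence is required. Examples are Gaussian fields with a spectral density, stationary aperiodic irreducible Markov chains on a finite state space, and all shift-equivariant functions of an i.i.d.\ field. A real source may be regarded as complex in the Fourier case.

\paragraph{Compression:}
An \emph{$(R,D)$-code} is a discrete random vector $\hat X$, jointly distributed with $X_{\Lambda_B}$ for some $B\ge1$, such that
\[
H(\hat X)\le RB^d,\qquad \E\|X_{\Lambda_B}-\hat X\|^2\le DB^d .
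\]
Every block code is of this form, so our bounds apply in particular to the points above Shannon's rate--distortion curve. Let $R(D)$ be the infimum of the rates of codes with distortion $D$. The lower \emph{rate--distortion dimension} of the source is
\[
\underline{\dim}\,X=\liminf_{D\to0}\frac{\beta R(D)}{\log(1/D)},
\]
and $\overline{\dim}\,X$ is defined with the upper limit. For real processes on $\bb Z$, see \cite{RJEP,GK} for this quantity and its identification with the information dimension rate.

\paragraph{Sampling:}
Let $N=2^r$ and $\bs x=X_{\Lambda_N}$. Let $\bs\Phi$ be the unitary $d$-dimensional Hadamard or discrete Fourier basis, and let $\bs y$ be given by \eqref{eq:model}. The asymptotic error of the best pattern is
\[
\cl E(\delta,\sigma)=\limsup_{r\to\infty}\ \min_{\#\Omega\le\delta N^d}\ N^{-d}\mmse(\bs x|\bs y).
\]

\begin{remark}\label{rem:need}
Compressibility alone does not control this error. Let $\bs x$ be $N^{d/2}$ times a uniformly random column of $\bs\Phi$. It is described exactly by $d\log N$ nats. Yet every pattern of density $\delta<1$ leaves an error $1-\delta-N^{-d}$ per pixel, even without noise. Some independence between distant pixels, or another assumption excluding this example, is therefore necessary.
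\end{remark}

\section{The Hadamard and Fourier Sampling Problem}\label{sec:problem}

We first work in an idealized model, in which distant parts of the image are replaced by independent copies of the source. Mixing is used only to return to actual images. Subtracting the mean, we assume that $X$ is centered.

\subsection{Banks, Lifts and Designs}\label{sec:defs}

\paragraph{Banks:}
Set $\nu=0$ in the Hadamard case and $\nu=d$ in the Fourier case. Both $\bb Z^0$ and $\bb T^0$ are single points. A \emph{bank} with $n$ channels is a centered, square-integrable, stationary field $W=(W_j(t))$, with $0\le j<n$ and $t\in\bb Z^\nu$. In the Hadamard case this is just a random vector.

The frequency domain of the bank is $\Theta=\{0,\dots,n-1\}\times\bb T^\nu$. It carries the uniform probability measure $|\cdot|$, to which all densities and unmarked integrals refer. The spectral measure $\mu_W$ equals $1/n$ times the spectral measure of $W_j$ on $\{j\}\times\bb T^\nu$. Its mass is $\|W\|^2=n^{-1}\sum_j\E|W_j(0)|^2$. For a bounded measurable function $a$ on $\Theta$, we denote by $aW$ the bank obtained by filtering channel $j$ with the frequency response $a(j,\cdot)$. Thus $\mu_{aW}=|a|^2\mu_W$.

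An \emph{observation} $Y$ is a field with finitely many channels that is jointly stationary with $W$. Let $\mu_{W|Y}$ be the spectral measure of the error $W-\E[W|Y]$, and let $V(W|Y)$ be its mass. Orthogonality of conditional expectations at all lags gives
\begin{equation}\label{eq:mono}
\mu_{W|Y,Y'}\le\mu_{W|Y}\le\mu_W,\qquad V(aW|Y)=\int|a|^2\,d\mu_{W|Y}.
\end{equation}
The second identity is clear for trigonometric polynomials $a$, and it extends by density in $L^2(\mu_W)$. The conditional entropy rate is
\[
\hb(W|Y)=\inf_{M\ge1}\frac{h(W_{\Lambda_M}|Y)}{nM^\nu},
\]
and $\hb(W)$ is its unconditional version.

\paragraph{The root bank:}
Fix an $(R,D)$-code with block side $B$ and a number $\tau>0$. Put $U=X+\tau Z^0$, where $Z^0$ is independent white noise. This small perturbation makes all unconditional differential entropies finite.

In the Hadamard case, assume that $B$ is a power of two. Let $W$ and $\hat W$ be the Hadamard transforms of $U_{\Lambda_B}$ and $\hat X$, so that $n=B^d$. In the Fourier case, let $W=U$ and $n=1$. To define $\hat W$, tile $\bb Z^d$ by translates of $\Lambda_B$ with an independent uniform offset, and encode the tiles of $X$ conditionally independently. In both cases, subtract from $\hat W$ its mean. Then $(W,\hat W)$ is stationary, and
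\begin{equation}\label{eq:code}
H(\hat W_{\Lambda_M})\le(R+o(1))\,nM^\nu\quad(M\to\infty),\qquad\|W-\hat W\|^2\le D+\tau^2 .
\end{equation}

\paragraph{Lifts:}
Let $L$ be a power of two, and let $W^0,\dots,W^{L-1}$ be independent copies of a bank $W$ with $n$ channels. The \emph{lift} $W'$ has the $nL$ channels
\begin{equation}\label{eq:lift}
W'_{j+nb}=\sum_{l=0}^{L-1}F^j_{bl}\,W^l_j,\qquad 0\le j<n,\quad0\le b<L .
\end{equation}
Here $\bs F^j=\bs H_L$ in the Hadamard case, and
\[
F^j_{bl}=L^{-1/2}\chi\big(-l(j+nb)/(nL)\big)
\]
in the Fourier case. Each $\bs F^j$ is unitary, with entries of modulus $L^{-1/2}$.

By the Kronecker and Cooley--Tukey factorizations, an iterated lift of the root bank is a Hadamard or Fourier transform across $Q$ independent copies of it. In the Fourier case, its channels are
\begin{equation}\label{eq:fourierlift}
W_j=Q^{-1/2}\sum_{c=0}^{Q-1}\chi(-cj/Q)\,U^c,\qquad0\le j<Q .
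\end{equation}
Sets and functions on $\Theta$ are lifted by ignoring the index $b$, which preserves their measures and integrals. Since the copies are centered and independent, spectral measures are lifted in the same way. White noise lifts to white noise. We lift $\hat W$ together with $W$, which preserves \eqref{eq:code}, and we note that $\hb(W')=\hb(W)$.

\paragraph{Designs:}
From now on, $W$ is the root bank or one of its iterated lifts. Fix a noise level $\sigma>0$. A \emph{design} is a measurable set $\Omega\subset\Theta$. Its observation, information and error are
\[
Y_\Omega=1_\Omega(W+\sigma Z),\qquad J(\Omega)=\hb(W)-\hb(W|Y_\Omega),\qquad V(\Omega)=V(W|Y_\Omega),
\]
where $Z$ is independent white noise. The lift of a design observes exactly the $L$ copies of $Y_\Omega$, so it has the same $J$ and $V$. Finally, set
\[
\Delta=\sigma^2+\big(\text{density of the absolutely continuous part of }\mu_{W-\hat W}\big).
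\]
By \eqref{eq:code}, $\int\Delta\le D+\tau^2+\sigma^2$.

\subsection{Main Results}\label{sec:main}

The code limits the information that any design can collect.

\begin{prop}[Information bound]\label{prop:upper}
Every design satisfies
\[
0\le J(\Omega)\le R+\frac1\beta\int_\Omega\log\frac{\Delta}{\sigma^2}.
\]
\end{prop}
\begin{proof}See Sec.~\ref{sec:pupper}.\end{proof}

The next proposition is the main step. It shows that adding random samples to a lifted design is at least as useful as observing each copy through a Gaussian channel. The noise of that channel is set by the \emph{current error} of the design. For a bounded function $g\ge0$ on $\Theta$, write
\[
T_g=\sqrt g\,W+Z',
\]
where $Z'$ is white noise independent of everything else.

\begin{prop}[Random refinement of a design]\label{prop:lift}
Let $\Omega$ be a design for which $\mu_{W|Y_\Omega}$ has a density $v$. Fix a measurable set $A\subset\Omega^c$ and $p\in(0,1)$, and put
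\[
g_\alpha=\frac{p\,1_A}{\alpha v+\sigma^2},\qquad0\le\alpha\le1 .
\]
For a lift of order $L$, draw independent Bernoulli$(p)$ variables $\xi_{jb}$. Let $\Omega'$ consist of the lift of $\Omega$ and of all $(j+nb,\theta)$ with $(j,\theta)\in A$ and $\xi_{jb}=1$. Then
\begin{align}
\liminf_{L\to\infty}\E_\xi J(\Omega')&\ge J(\Omega)+\frac1\beta\int_0^1\!\!\int g_\alpha\,d\mu_{W|Y_\Omega,T_{g_\alpha}}\,d\alpha,\label{eq:gainJ}\\
\limsup_{L\to\infty}\E_\xi V(\Omega')&\le V(W|Y_\Omega,T_{g_1}).\label{eq:gainV}
\end{align}
\end{prop}
\begin{proof}See Sec.~\ref{sec:plift}.\end{proof}

For small $p$, the gain in \eqref{eq:gainJ} should be close to $(p/\beta)\int_A\log(1+v/\sigma^2)$, unless the new samples cause a sudden drop of the error. Such a drop is itself useful, by \eqref{eq:gainV}. Optimizing a combination of size, information and error covers both possibilities. It yields a design whose error is dominated by that of the code at almost every frequency.

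\begin{prop}[Existence of good designs]\label{prop:design}
For all $\lambda>1$ and $\eta>0$, there are an iterated lift $W$ of the root bank and a design $\Omega$ such that
\[
|\Omega|\le\frac{\beta R}{\log\lambda}+\eta
\]
and $\mu_{W|Y_\Omega}$ has a density bounded by $(1+\eta)\lambda\Delta$.
\end{prop}
\begin{proof}See Sec.~\ref{sec:pdesign}.\end{proof}

For a mixing source, such a design can be realized on actual images.

\begin{thm}[Rate--distortion guarantee for Hadamard and Fourier sampling]\label{thm:main}
Let $X$ be a stationary field on $\bb Z^d$ that has finite variance and is mixing of all orders. If $X$ has an $(R,D)$-code, then, for all $\delta\in(0,1]$ and $\sigma\ge0$,
\[
\cl E(\delta,\sigma)\le e^{\beta R/\delta}\,(D+\sigma^2).
\]
Here $\beta=2$ for Hadamard sampling of a real field, and $\beta=1$ for Fourier sampling of a real or complex field.
\end{thm}
\begin{proof}See Sec.~\ref{sec:pmain}.\end{proof}

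\begin{cor}\label{cor:main}
Let $X$ be a stationary mixing field with finite variance.
\begin{enumerate}
\item[(i)] If $X$ can be compressed to distortion $D$ with $b$ bits per pixel, where $0<\beta b\le1$, then $\cl E(\beta b,\sigma)\le2(D+\sigma^2)$.
\item[(ii)] If $\underline{\dim}\,X<\delta\le1$, then $\cl E(\delta,0)=0$.
\item[(iii)] If $\overline{\dim}\,X<\delta\le1$, then $\cl E(\delta,\sigma)\le\sigma^{2(1-\overline{\dim}\,X/\delta)+o(1)}$ as $\sigma\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), take $R=b\log2$. For (ii), take $R=R(D)+1$ and let $D\to0$ along a sequence realizing the lower limit. For (iii), take $D=\sigma^2$ and $R=R(D)+1$.
\end{proof}

Part (i) applies to any camera that stores $b$ bits per pixel, even an adaptive or nonlinear one, because such a camera is a code. Concerning (ii), Gaussian matrices fail below the dimension for real $\psi^*$-mixing processes on $\bb Z$ with finite variance and local dimension regular marginals \cite[Thm.~1.3]{GS}. For those processes, restricting the measurements to Hadamard rows does not raise the recovery threshold.

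The exponent in Thm.~\ref{thm:main} cannot be improved by choosing other measurements.

\begin{thm}[Optimality of the exponent]\label{thm:converse}
Let $0<R\le\log2$ and $D,\delta>0$, and assume that $\kappa=2R/\delta>1$. There is a real i.i.d.\ source with an $(R,D)$-code such that, for every $N$ and every real matrix $\bs A$ with at most $\delta N^d$ rows,
\[
N^{-d}\mmse(\bs x|\bs A\bs x)\ge D\Big(\frac{\sqrt{e^{\kappa-1}-1}}{\kappa}-1\Big)_+^2 .
\]
\end{thm}
\begin{proof}See Sec.~\ref{sec:pconverse}.\end{proof}

The right-hand side equals $De^{\kappa-2\log\kappa+O(1)}$ as $\kappa\to\infty$, and a complex row amounts to two real rows. Hence no non-adaptive linear system satisfies a bound $Ce^{\beta'R/\delta}D$ with $\beta'<\beta$ for all mixing sources and all $\delta$.

\begin{remark}\label{rem:periodic}
In the Hadamard case, the proof only uses shifts by multiples of a fixed power of two $B_0$. Thm.~\ref{thm:main} therefore holds for fields that are stationary and mixing under $B_0\bb Z^d$, with codes whose block side is a multiple of $B_0$. This includes images made of independent $B_0\times\dots\times B_0$ tiles with an arbitrary common square-integrable law.
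\end{remark}

\section{Examples}\label{sec:examples}

We illustrate Cor.~\ref{cor:main} on two families of priors. We report no numerical experiments.

\paragraph{Sparse images in an arbitrary local dictionary:}
Let $X=\sum_{a=1}^{a_0}\psi_a*s_a$, where the atoms $\psi_a$ have finite support and the coefficient fields $s_a$ are jointly stationary and mixing, with finite variance. Let $\rho=\sum_a\bb P(s_a(0)\ne0)$ be the number of active atoms per pixel. Quantizing the nonzero coefficients with step $\varepsilon$ gives, on large blocks, codes with
\[
R=(2\rho/\beta)\log(1/\varepsilon)+O(1),\qquad D=O(\varepsilon^2).
\]
Thus $\overline{\dim}\,X\le\rho$. An image with $K=\rho N^d$ active atoms on average is recovered with vanishing error from $(1+\eta)K$ noiseless samples, for any $\eta>0$. The atoms may be arbitrarily coherent with $\bs\Phi$ and with each other.

By Remark~\ref{rem:periodic}, the same conclusion holds for Hadamard sampling with the isotropic or anisotropic Haar basis of any fixed depth, if the coefficients form a mixing field of tiles. In this proportional regime, the condition $m_t\gtrsim k_t\log(K\epsilon^{-1})\log N$ of \cite{MBJ} eventually exceeds the number of pixels.

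\paragraph{Piecewise constant images:}
Let $X$ be a bounded real mixing source. Call the connected components of its level sets \emph{regions}, and let $\rho=\E[1/\#(\text{region of }0)]$ be the number of regions per pixel. On $\Lambda_B$, encode the edges across which $X$ changes, and one quantized value for each resulting component. The edges cost at most $d\log2$ nats per pixel. The expected number of components is at most $\rho B^d+2dB^{d-1}$. Hence $\overline{\dim}\,X\le\rho$. Asymptotically, slightly more than one noiseless Hadamard sample per \emph{region} suffices. By contrast, guarantees for total variation minimization scale with the total length of the region boundaries \cite{ADX}.

\section{Proofs}\label{sec:proofs}

We begin with three auxiliary lemmas. We use two standard properties of mutual information \cite{Pinsker}: it is lower semicontinuous under convergence in law, and it is continuous along increasing families of observed variables.

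\begin{lem}\label{lem:rate}
Let $Y$ be an observation.
\begin{enumerate}
\item[(i)] As $M\to\infty$, both $h(W_{\Lambda_M}|Y)/(nM^\nu)$ and $h(W_{\Lambda_M}|Y_{\Lambda_M})/(nM^\nu)$ tend to $\hb(W|Y)$.
\item[(ii)] Suppose that stationary pairs $(W^{(k)},Y^{(k)})$ converge to $(W,Y)$ in finite-dimensional distributions, and that each $W^{(k)}$ has the law of $W$. Then
\[
\limsup_k\hb(W^{(k)}|Y^{(k)})\le\hb(W|Y),\qquad\limsup_kV(W^{(k)}|Y^{(k)})\le V(W|Y).
\]
\item[(iii)] For a lift $W'$ and an observation $Y$ of it,
\[
\hb(W'|Y)=\frac1L\sum_{l}\hb(W^l|Y,W^0,\dots,W^{l-1}).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is trivial if $\nu=0$. Otherwise, fix $M_0$ and $K$. Up to $o(M^\nu)$ sites, $\Lambda_M$ is tiled by translates of $\Lambda_{M_0}$ whose $K$-neighborhoods lie in $\Lambda_M$. Each remaining site contributes at most $h(W(0))$ to the entropy. By subadditivity,
\[
\limsup_M\frac{h(W_{\Lambda_M}|Y_{\Lambda_M})}{M^\nu}\le\frac{h(W_{\Lambda_{M_0}}|Y_{[-K,K]^\nu})}{M_0^\nu}.
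\]
Let $K\to\infty$ and take the infimum over $M_0$. The reverse inequalities follow from the definition of $\hb$.

For (ii), note that $\hb(W|Y)$ is the infimum over $M$ and $K$ of
\[
\big(h(W_{\Lambda_M})-I(W_{\Lambda_M};Y_{[-K,K]^\nu})\big)/(nM^\nu),
\]
and each of these quantities is upper semicontinuous. Similarly, $V(W|Y)$ is the infimum of the errors of bounded continuous functions of finitely many values of $Y$. Each of these errors converges, by uniform integrability.

For (iii), the map \eqref{eq:lift} is unitary at each site. Apply the chain rule on $\Lambda_M$, given $Y_{\Lambda_M}$, and use (i).
\end{proof}

\begin{lem}\label{lem:immse}
Let $Y$ be an observation with $\hb(W|Y)>-\infty$, and let $0\le g\le g'$ be bounded.
\begin{enumerate}
\item[(i)] $\mu_{W|Y,T_{g'}}\le\mu_{W|Y,T_g}$.
\item[(ii)] $\hb(W|Y)-\hb(W|Y,T_g)\ge\beta^{-1}\int g\,d\mu_{W|Y,T_g}$.
\end{enumerate}
\end{lem}
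\begin{proof}
Filter $T_{g'}$ by $\sqrt{g/g'}$, with $0/0=0$, and add independent Gaussian noise of spectral density $1-g/g'$. The result has the same joint law with $(W,Y)$ as $T_g$. Thus (i) follows from \eqref{eq:mono}.

For (ii), the I-MMSE formula \cite{GSV} applies to a square-integrable finite vector $S$, side information $C$, and independent white noise $Z'$. It reads
\[
I(S;S+Z'|C)=\frac1\beta\int_0^1\mmse(S|C,\sqrt t\,S+Z')\,dt .
\]
The integrand decreases in $t$, so
\begin{equation}\label{eq:immse}
\mmse(S|C,S+Z')\le\beta\,I(S;S+Z'|C)\le\mmse(S|C).
\end{equation}
Now let $S=\sqrt g\,W$, $T=T_g$ and $\Lambda=\Lambda_M$. The chain rule gives
\[
h(W_\Lambda|Y)-h(W_\Lambda|Y,T)\ge I(W_\Lambda;T_\Lambda|Y)=I(S_\Lambda;T_\Lambda|Y)-I(S_\Lambda;T_\Lambda|Y,W_\Lambda).
\]
By \eqref{eq:immse}, the first term on the right is at least $\beta^{-1}nM^\nu V(S|Y,T)$, and the second is at most $\beta^{-1}\mmse(S_\Lambda|W_\Lambda)$. The latter is zero if $\nu=0$. Otherwise it is $o(M^\nu)$, because $S$ is an $L^2$ limit of finite-range filters of $W$. Conclude with \eqref{eq:mono} and Lemma~\ref{lem:rate}(i).
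\end{proof}

\begin{lem}\label{lem:K}
In the setting of Prop.~\ref{prop:lift}, define the orthogonal projections
\[
\bs K^j=(\bs F^j)^*\operatorname{diag}(\xi_{j0},\dots,\xi_{j,L-1})\,\bs F^j .
\]
For each $L$, choose an index $l$ and a set $\cl U\subset\{0,\dots,L-1\}\setminus\{l\}$, in such a way that $\#\cl U/L\to\alpha$. Then, in probability and for all channels $j,k$,
\[
K^j_{ll}\to p,\qquad\max_{m\ne l}|K^j_{lm}|\to0,\qquad\sum_{m\in\cl U}K^j_{lm}\overline{K^k_{lm}}\to\alpha p(1-p)1_{j=k}.
\]
In the Fourier case, we also have $\sum_{m\in\cl U}K^j_{lm}K^k_{lm}\to0$.
\end{lem}
\begin{proof}
Put $\zeta_{jb}=\xi_{jb}-p$. Then
\[
K^j_{lm}-p1_{l=m}=\sum_b\zeta_{jb}\overline{F^j_{bl}}F^j_{bm}
\]
is a sum of $L$ independent centered terms of modulus at most $1/L$. Its fourth moment is $O(L^{-2})$. A union bound gives the first two limits.

Each of the two sums over $\cl U$ has the form $\sum_{b,b'}\zeta_{jb}\zeta_{kb'}M_{bb'}$. The matrix $\bs M$ is a product of two unitary matrices, the coordinate projection onto $\cl U$, and two diagonal matrices with entries of modulus $L^{-1/2}$. Hence its operator norm is at most $1/L$, and its squared Frobenius norm is at most $1/L$. Both sums therefore have variance $O(1/L)$.

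Their means vanish if $j\ne k$. If $j=k$, the first mean is $p(1-p)\#\cl U/L$, and the second is
\[
p(1-p)\sum_{m\in\cl U}\sum_b\big(\overline{F^j_{bl}}F^j_{bm}\big)^2 .
\]
In the Fourier case the inner sum vanishes unless $2(l-m)\equiv0\pmod L$. This happens for at most one $m\in\cl U$, so the second mean is $O(1/L)$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:upper}}\label{sec:pupper}

Conditioning reduces entropy, so $J\ge0$. Let $Y=1_\Omega W+\sigma Z$, which determines $Y_\Omega=1_\Omega Y$. By Lemma~\ref{lem:rate}(i), with $\Lambda=\Lambda_M$,
\[
J(\Omega)\le\lim_M\frac{I(W_\Lambda;Y_\Lambda)}{nM^\nu}\le\limsup_M\frac{h(Y_\Lambda)-h(\sigma Z_\Lambda)}{nM^\nu}.
\]
Let $a$ be a trigonometric polynomial on each channel, and put $G=Y-a\hat W$. The vector $(a\hat W)_\Lambda$ is a function of $\hat W$ on a neighborhood of $\Lambda$ of fixed width. By \eqref{eq:code},
\[
h(Y_\Lambda)\le(R+o(1))\,nM^\nu+h(G_\Lambda).
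\]

Let $f_G\ge\sigma^2$ be the density of the absolutely continuous part of $\mu_G$. We claim that
\begin{equation}\label{eq:szego}
\limsup_M\frac{h(G_\Lambda)-h(\sigma Z_\Lambda)}{nM^\nu}\le\frac1\beta\int\log\frac{f_G}{\sigma^2}.
\end{equation}
By subadditivity it suffices to treat one channel. For $\nu=0$, this is the Gaussian bound on entropy. For $\nu=d$, we use the Szeg\H{o}--Helson--Lowdenslager theorem \cite{HL}, \cite[Ch.~8]{Rudin}: the mean square error of the best linear prediction of a stationary field from its lexicographic past is $\exp\int\log f_G$. Apply the chain rule in lexicographic order. At all but $o(M^d)$ sites, bound the conditional entropy by the Gaussian entropy of the error of a fixed, nearly optimal, finite-range predictor. This proves \eqref{eq:szego}.

Finally, let $a\to1_\Omega$ in $L^2(\mu_{\hat W})$. Then $G\to1_\Omega(W-\hat W)+\sigma Z$ in $L^2$, so the spectral measures converge in total variation. Thus $f_G\to1_\Omega\Delta+1_{\Omega^c}\sigma^2$ in $L^1$. The logarithm is Lipschitz on $[\sigma^2,\infty)$, and the proposition follows. \qed

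\subsection{Proof of Prop.~\ref{prop:lift}}\label{sec:plift}

Write the noise of the lifted bank as the lift of independent white noises $Z^m$, and set
\[
Y^m=1_\Omega(W^m+\sigma Z^m),\qquad\tilde W^m=W^m-\E[W^m|Y^m].
\]
For fixed $\xi$, the observation $Y_{\Omega'}$ determines every $Y^m$. Applying $(\bs F^j)^*$ to the new samples shows that it also determines the fields
\[
\sum_mK^j_{lm}\big(1_A(W^m+\sigma Z^m)\big)_j\qquad\text{for all }j,l .
\]

\paragraph{A Gaussian channel for one copy:}
Take $l$ and $\cl U$ as in Lemma~\ref{lem:K}, and suppose that the copies $W^m$ with $m\notin\cl U\cup\{l\}$ are revealed. Subtract their contributions. For $m\in\cl U$, subtract the contribution of $\E[W^m|Y^m]$. After division by $p$, we obtain the field $S$ with channels
\begin{equation}\label{eq:S}
S_j=\frac{K^j_{ll}}p(1_AW^l)_j+\frac1p\sum_{m\in\cl U}K^j_{lm}(1_A\tilde W^m)_j+\frac\sigma p\sum_mK^j_{lm}(1_AZ^m)_j .
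\end{equation}
Since $A$ and $\Omega$ are disjoint, the fields $1_AZ^m$ are independent of all the pairs $(W^{m'},Y^{m'})$. Given $\xi$, the last two terms of \eqref{eq:S} are therefore independent of each other and of $(W^l,Y^l)$.

Given $\xi$, the last term is Gaussian with independent channels. Its spectral density is $1_A\sigma^2K^j_{ll}/p^2$, because $\bs K^j$ is a projection. The middle term is a weighted sum of i.i.d.\ centered square-integrable fields. By Lemma~\ref{lem:K} and the multivariate Lindeberg theorem, it converges to a Gaussian field with independent channels and spectral density $1_A\alpha(1-p)v/p$. The last limit in Lemma~\ref{lem:K} makes this field circular in the Fourier case.

Consequently, also after averaging over $\xi$,
\[
(W^l,Y^l,S)\longrightarrow(W,Y_\Omega,1_AW+G)
\]
in finite-dimensional distributions. Here $G$ is Gaussian and independent of $(W,Y_\Omega)$, with independent channels and spectral density at most $1_A(\alpha v+\sigma^2)/p$. Filtering $1_AW+G$ by $\sqrt{g_\alpha}$ gives $\sqrt{g_\alpha}\,W$ plus Gaussian noise of density at most one. Adding further independent noise produces $T_{g_\alpha}$. Lemma~\ref{lem:rate}(ii) now yields
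\begin{equation}\label{eq:limit}
\limsup_L\hb(W^l|Y^l,S)\le\hb(W|Y_\Omega,T_{g_\alpha}),\qquad\limsup_LV(W^l|Y^l,S)\le V(W|Y_\Omega,T_{g_\alpha}).
\end{equation}
On the left, $\xi$ is random and unobserved. Conditioning on $\xi$ and then averaging can only decrease these quantities.

\paragraph{Error:}
Take $\cl U=\{m:m\ne l\}$, so that $\alpha=1$ and no copy is revealed. By unitarity,
\[
V(\Omega')=\frac1L\sum_lV(W^l|Y_{\Omega'}).
\]
Since \eqref{eq:limit} holds along every sequence $l=l(L)$, this gives \eqref{eq:gainV}.

\paragraph{Information:}
For $\alpha\in(0,1)$, take $l=\lfloor(1-\alpha)L\rfloor$ and $\cl U=\{m:m>l\}$. Write the average in Lemma~\ref{lem:rate}(iii) as an integral over $\alpha$. Its terms are bounded above by $\hb(W)$. Fatou's lemma and \eqref{eq:limit} give
\[
\limsup_L\E_\xi\,\hb(W'|Y_{\Omega'})\le\int_0^1\hb(W|Y_\Omega,T_{g_\alpha})\,d\alpha .
\]
The rate $\hb(W|Y_\Omega)$ is finite by Prop.~\ref{prop:upper}, so Lemma~\ref{lem:immse}(ii) yields \eqref{eq:gainJ}. \qed

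\subsection{Proof of Prop.~\ref{prop:design}}\label{sec:pdesign}

\paragraph{A variational problem:}
Define the cost of a frequency by
\[
c=\frac1\beta\log\frac{\lambda\Delta}{\sigma^2}\ge0 .
\]
Its integral $C=\int c$ is finite by Jensen's inequality, and it is unchanged by lifts. Fix $\gamma>0$ with $3\beta\gamma/\log\lambda\le\eta/2$, and fix $\kappa>0$ with $\kappa\|W\|^2\le\gamma$.

For the root bank, let $f$ be the density of the absolutely continuous part of $\mu_W$. Let $\Omega_0$ be the union of $\{f>\Gamma\}$ and a null set carrying the singular part. Choose $\Gamma$ so large that $\int_{\Omega_0}c\le\gamma$. Call a design on an iterated lift \emph{admissible} if it contains the lift of $\Omega_0$.

For a measurable subset $A$ of any design $\Omega$, the estimator $1_AY_\Omega$ of $1_AW$ shows that $\mu_{W|Y_\Omega}(A)\le\sigma^2|A|$. Together with \eqref{eq:mono}, this implies that the error of an admissible design has a spectral density $v$, with
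\begin{equation}\label{eq:vbound}
v\le\sigma^2\ \text{ on }\Omega,\qquad v\le\Gamma\ \text{ on }\Omega^c .
\end{equation}

Consider the functional
\[
\Psi(\Omega)=\int_\Omega c-J(\Omega)+\kappa V(\Omega),
\]
and let $\Psi_*$ be its infimum over all admissible designs on \emph{all} iterated lifts. By Prop.~\ref{prop:upper},
\[
\Psi(\Omega)\ge\beta^{-1}|\Omega|\log\lambda-R .
\]
Hence $-R\le\Psi_*\le\Psi(\Omega_0)\le2\gamma$.

Let $s>0$ be small, with $s^2\le\gamma$ and $s(\Gamma+\sigma^2)<1$. Choose an admissible design with $\Psi(\Omega)\le\Psi_*+s^2$. Then
\begin{equation}\label{eq:size}
|\Omega|\le\frac{\beta(R+3\gamma)}{\log\lambda}\le\frac{\beta R}{\log\lambda}+\frac\eta2 .
\end{equation}
Every refinement $\Omega'$ in Prop.~\ref{prop:lift} is admissible. It therefore satisfies
\begin{equation}\label{eq:near}
\Psi(\Omega')-\Psi(\Omega)\ge-s^2 .
\end{equation}
We also have $J(\Omega')\ge J(\Omega)$, $V(\Omega')\le V(\Omega)$, and $\E_\xi\int_{\Omega'}c=\int_\Omega c+p\int_Ac$.

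Let $v$ be the error density of $\Omega$, and let $v^*\le v$ be the density of $\mu_{W|Y_\Omega,T_{g^*}}$, where $g^*=s1_{\Omega^c}$. We apply \eqref{eq:near} to two refinements. The constants in $O(s)$ below do not depend on $s$, on the lift or on $\Omega$.

\paragraph{Weak side information barely changes the error:}
Take $A=\Omega^c$ and $p=s(\Gamma+\sigma^2)$. By \eqref{eq:vbound}, $g_1\ge g^*$. Average \eqref{eq:near} over $\xi$ and let $L\to\infty$. By \eqref{eq:gainV} and Lemma~\ref{lem:immse}(i),
\[
-s^2\le pC-\kappa\int(v-v^*).
\]
Hence
\begin{equation}\label{eq:stable}
\int(v-v^*)=O(s).
\end{equation}

\paragraph{Few frequencies have a large error:}
Now take
\[
A=\Omega^c\cap\{v+\sigma^2>(1+\eta)\lambda\Delta\},\qquad p=s\sigma^2 .
\]
Then $g_\alpha\le g^*$ for all $\alpha$. By Lemma~\ref{lem:immse}(i), the measure in \eqref{eq:gainJ} has density at least $v^*$. Using $\int_0^1v/(\alpha v+\sigma^2)\,d\alpha=\log(1+v/\sigma^2)$, we get
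\begin{align*}
\liminf_L\E_\xi J(\Omega')-J(\Omega)&\ge\frac p\beta\int_A\int_0^1\frac{v^*}{\alpha v+\sigma^2}\,d\alpha\\
&\ge\frac p\beta\Big(\int_A\log\Big(1+\frac v{\sigma^2}\Big)-\frac1{\sigma^2}\int(v-v^*)\Big).
\end{align*}
Insert this into \eqref{eq:near}, and use \eqref{eq:stable} and the definition of $c$. We obtain
\[
|A|\log(1+\eta)\le\int_A\log\frac{v+\sigma^2}{\lambda\Delta}\le\frac{\beta s^2}p+O(s)=O(s).
\]
Choose $s$ so small that $|A|\le\eta/2$. By \eqref{eq:size}, the design $\Omega\cup A$ has the required size. On $\Omega\cup A$, its error density is at most $\sigma^2\le\Delta$. Elsewhere it is at most $v\le(1+\eta)\lambda\Delta$, by \eqref{eq:mono} and the definition of $A$. \qed

\subsection{Proof of Thm.~\ref{thm:main}}\label{sec:pmain}

\paragraph{Reductions:}
The decoder can add noise to its data, so the case $\sigma=0$ follows by letting $\sigma\to0$. In the Hadamard case we may assume that $B$ is a power of two. Indeed, tile a large dyadic cube by translates of $\Lambda_B$, encode each tile, and output zero on the remaining pixels. This does not increase $R$, and it increases $D$ by an arbitrarily small amount.

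Write $\sigma^2=\tau^2+\sigma_1^2$ with $\tau,\sigma_1>0$. White noise is invariant under $\bs\Phi$. We may therefore regard $\bs y$ as exact samples of the transform of $\bs u+\sigma_1\bs z'$, where $\bs u=U_{\Lambda_N}$ and $\bs z'$ is white.

Fix $\lambda>e^{\beta R/\delta}$, and fix $\eta>0$ with $\beta R/\log\lambda+2\eta<\delta$. Apply Prop.~\ref{prop:design} with noise level $\sigma_1$. It gives a lift built from $Q$ copies of the root bank, and a design $\Omega$, with
\[
|\Omega|<\delta-\eta,\qquad V(\Omega)\le(1+\eta)\lambda(D+\sigma^2).
\]
For all large $N=2^r$, we construct a pattern of density at most $\delta$ and an estimator of $\bs u$ with error at most $V(\Omega)+2\eta+o(1)$ per pixel. The same estimator recovers $\bs x$ with error at most $(\sqrt{V(\Omega)+2\eta}+\tau)^2+o(1)$. Letting $\tau,\eta\to0$ and $\lambda\downarrow e^{\beta R/\delta}$ then proves the theorem.

\paragraph{Hadamard case:}
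Up to the order of its rows, $\bs\Phi^*$ is a Kronecker product with one factor $\bs H_2$ for each binary digit of each pixel coordinate. Split these digits into three groups:
\begin{itemize}
\item the $\log_2B$ lowest digits of every coordinate;
\item the $\log_2Q$ highest digits of the first coordinate;
\item all remaining digits.
\end{itemize}
Sample a frequency whenever its components in the first two groups form an element of $\Omega$. This pattern has density $|\Omega|$.

The Kronecker factor of the third group is fully sampled, so we can invert it. For each value of the digits in that group, we obtain the observation of the design $\Omega$ applied to $Q$ tiles of side $B$, spaced $N/Q$ apart. These families of tiles partition the image, and they have a common law. By mixing, this law converges to that of $Q$ independent tiles.

For independent tiles, some bounded continuous function of $Y_\Omega$ estimates the tiles with error at most $V(\Omega)+\eta$ per pixel. Apply this function to every family. By convergence in law and uniform integrability, the resulting error is at most $V(\Omega)+\eta+o(1)$.

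\paragraph{Fourier case:}
Here $W$ is given by \eqref{eq:fourierlift}. We first regularize $\Omega$. Choose a compact subset and an open superset of $\Omega$ whose difference has small measure for $\mu_W+|\cdot|$. Cover the compact set by a finite union $O$ of open boxes inside the open set. Let $a:\Theta\to[0,1]$ be smooth, supported in $O$, and equal to one on the compact set.

As the difference shrinks, $a(W+\sigma_1Z)\to Y_\Omega$ in $L^2$. By Lemma~\ref{lem:rate}(ii), we can arrange that
\[
|O|<\delta,\qquad V\big(W\,\big|\,a(W+\sigma_1Z)\big)\le V(\Omega)+\eta .
\]
Since \eqref{eq:fourierlift} is unitary, there is a bounded continuous function $\phi$ of finitely many values of $a(W+\sigma_1Z)$ that estimates $(U^c(0))_{c<Q}$ with average error at most $V(\Omega)+2\eta$.

For $N$ divisible by $Q$, sample the frequencies
\[
\Omega_N=\{k\in\Lambda_N:\ (k_1\bmod Q,\ k/N)\in O\}.
\]
The density of this pattern tends to $|O|<\delta$. Regard $\tilde{\bs u}=\bs u+\sigma_1\bs z'$ as an $N$-periodic function. With $\bs e_1$ the first coordinate vector, put
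\[
w_j(t)=Q^{-1/2}\sum_{c=0}^{Q-1}\chi(-cj/Q)\,\tilde u\big(t+(cN/Q)\bs e_1\big).
\]
The discrete Fourier transform of $w_j$ at $k$ equals $\sqrt Q$ times that of $\tilde{\bs u}$ if $k_1\equiv j\pmod Q$, and it vanishes otherwise. The samples in $\Omega_N$ therefore determine the periodic filtering of $w_j$ with the response $a(j,k/N)$, namely
\begin{equation}\label{eq:circ}
\sum_{m\in\bb Z^d}\check a_j(m)\,w_j(t-m).
\end{equation}
Here $\check a_j$ is the impulse response of $a(j,\cdot)$, which is absolutely summable.

Let $t$ lie in the strip $\Lambda_N\cap\{t_1<N/Q\}$, at distance at least $\sqrt N$ from its boundary. Truncating \eqref{eq:circ} to bounded $m$ causes an $L^2$ error that is small uniformly in $N$ and $t$. Finitely many truncated sums near $t$ involve only $Q$ fixed-size windows of the noisy field, spaced $N/Q$ apart. By mixing, the values \eqref{eq:circ} near $t$ and the pixels $(u(t+(cN/Q)\bs e_1))_{c<Q}$ converge jointly in law to $a(W+\sigma_1Z)$ near $0$ and $(U^c(0))_{c<Q}$. By stationarity, the convergence is uniform in $t$.

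Apply $\phi$ at each such $t$, and estimate the remaining $o(N^d)$ pixels by zero. The error is at most $V(\Omega)+2\eta+o(1)$ per pixel. \qed

\subsection{Proof of Thm.~\ref{thm:converse}}\label{sec:pconverse}

Let $h_2$ be the binary entropy in nats, and choose $p\le1/2$ with $h_2(p)=R$. Let $X=aC+\sqrt D\,G$, where $C$ is an i.i.d.\ Bernoulli$(p)$ field and $G$ is independent white noise. Choose $a$ so that
\[
P=a^2p(1-p)=D(e^{\kappa-1}-1).
\]
Then $aC(0)$ is an $(R,D)$-code.

We may assume that $\bs A$ has orthonormal rows. Write $\bs c=C_{\Lambda_N}$. The Gaussian capacity bound gives
\[
I(\bs c;\bs A\bs x)\le\tfrac12\delta N^d\log(1+P/D)=N^dR(1-1/\kappa).
\]
Since $H(\bs c)=N^dR$, it follows that $\sum_tH(C(t)|\bs A\bs x)\ge N^dR/\kappa$.

Define $\varphi$ on $[0,1/4]$ by $\varphi(q(1-q))=h_2(q)$ for $0\le q\le1/2$. Its derivative is $2\operatorname{artanh}(1-2q)/(1-2q)$, so $\varphi$ is concave. Moreover, $\varphi(w)/\sqrt w$ is increasing. Indeed, its derivative has the sign of $-q\log q+(1-q)\log(1-q)$, which is concave on $[0,1/2]$ and vanishes at both ends.

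Put $w=N^{-d}\mmse(\bs c|\bs A\bs x)\le p(1-p)$. By Jensen's inequality and this monotonicity,
\[
R/\kappa\le\varphi(w)\le R\sqrt{w/(p(1-p))}.
\]
Hence $a^2w\ge P/\kappa^2$. Any estimator of $\bs x$ is also an estimator of $a\bs c$. By the triangle inequality, its root mean square error per pixel for $\bs x$ is at least $\sqrt P/\kappa-\sqrt D$. This is the stated bound. \qed

\section{Discussion}\label{sec:discussion}

For large stationary mixing images, compressibility is enough to make Hadamard and Fourier subsampling work. Coherence may determine \emph{which} frequencies should be measured, but it does not enter the bound on \emph{how many} are needed. The only property of the transforms that we used is their recursive factorization into flat unitary blocks.

Several questions remain. First, the estimators of Sec.~\ref{sec:pmain} use fast transforms followed by $O(N^d)$ evaluations of one fixed function. However, we have no useful bound on the complexity of that function, or on the image size at which the limit is approached. Quantitative versions, and guarantees for convex or learned decoders, are open.

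Second, our patterns come from a variational problem and have correlated entries. We do not know whether independent sampling from a suitable density, as in \cite{MBJ}, always satisfies the same bound.

Third, at a fixed ratio above the dimension, Cor.~\ref{cor:main}(iii) gives an error that is a power of $\sigma$, which is weaker than $O(\sigma^2)$. It would be useful to identify the sources for which the noise sensitivity stays bounded.

Finally, Remark~\ref{rem:need} shows that some assumption on the source is needed, but ergodicity might be enough.

\begin{thebibliography}{99}\small
\bibitem{MBJ} A.~Moshtaghpour, J.~M. Bioucas-Dias, and L.~Jacques, ``Close encounters of the binary kind: Signal reconstruction guarantees for compressive Hadamard sampling with Haar wavelet basis,'' arXiv:1907.09795, 2019.
\bibitem{JM} S.~Jalali and A.~Maleki, ``From compression to compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~40, 2016.
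\bibitem{RJEP} F.~E. Rezagah, S.~Jalali, E.~Erkip, and H.~V. Poor, ``Compression-based compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1601.01654.
\bibitem{AHPR} B.~Adcock, A.~C. Hansen, C.~Poon, and B.~Roman, ``Breaking the coherence barrier: A new theory for compressed sensing,'' \emph{Forum Math. Sigma}, vol.~5, 2017.
\bibitem{KW} F.~Krahmer and R.~Ward, ``Stable and robust sampling strategies for compressive imaging,'' \emph{IEEE Trans. Image Process.}, vol.~23, 2014.
\bibitem{TH} L.~Thesing and A.~C. Hansen, ``Non-uniform recovery guarantees for binary measurements and infinite-dimensional compressed sensing,'' arXiv:1909.01143.
\bibitem{ADX} B.~Adcock, N.~Dexter, and Q.~Xu, ``Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging,'' arXiv:2009.08555.
\bibitem{ABK} B.~Adcock, S.~Brugiapaglia, and M.~King-Roskamp, ``Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing,'' arXiv:1905.10028.
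\bibitem{Siegel} J.~W. Siegel, ``Nearly optimal bounds on the Fourier sampling numbers of Besov spaces,'' arXiv:2508.13991.
\bibitem{AH} B.~Adcock and N.~Huang, ``How many measurements are enough? Bayesian recovery in inverse problems with general distributions,'' arXiv:2505.10630.
\bibitem{RHSA} J.~Rowbottom, N.~Huang, C.-B. Sch\"onlieb, and B.~Adcock, ``Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions,'' arXiv:2605.06861.
\bibitem{Puy} G.~Puy, P.~Vandergheynst, R.~Gribonval, and Y.~Wiaux, ``Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques,'' arXiv:1110.5870.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{JP} S.~Jalali and H.~V. Poor, ``Universal compressed sensing for almost lossless recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
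\bibitem{GS} Y.~Gutman and A.~\'Spiewak, ``Optimal compressed sensing for mixing stochastic processes,'' arXiv:2507.23175.
\bibitem{JKDP} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price, ``Instance-optimal compressed sensing via posterior sampling,'' in \emph{Proc. ICML}, 2021.
\bibitem{HA} S.~Haghighatshoar and E.~Abbe, ``Polarization of the R\'enyi information dimension with applications to compressed sensing,'' arXiv:1301.6388.
\bibitem{LMK} L.~Li, H.~Mahdavifar, and I.~Kang, ``A structured construction of optimal measurement matrix for noiseless compressed sensing via analog polarization,'' arXiv:1212.5577.
\bibitem{Yuan} S.~Yuan, L.~Yao, Y.~Li, H.~Zhang, J.~Wang, W.~Tong, and Z.~Ma, ``Achieving the fundamental limit of lossless analog compression via polarization,'' arXiv:2312.06200.
\bibitem{KEG} A.~Kipnis, Y.~C. Eldar, and A.~J. Goldsmith, ``Fundamental distortion limits of analog-to-digital compression,'' arXiv:1601.06421.
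\bibitem{GN} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{GV} D.~Guo and S.~Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{PW} E.~Price and D.~P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. FOCS}, 2011.
\bibitem{GK} B.~C. Geiger and T.~Koch, ``On the information dimension of stochastic processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Pinsker} M.~S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.
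\bibitem{HL} H.~Helson and D.~Lowdenslager, ``Prediction theory and Fourier series in several variables,'' \emph{Acta Math.}, vol.~99, 1958.
\bibitem{Rudin} W.~Rudin, \emph{Fourier Analysis on Groups}. Interscience, 1962.
\end{thebibliography}

\end{document}
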